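\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[PnP-Flow with Minibatch Optimal Transport]{PnP-Flow with Minibatch Optimal Transport:\\
A Convex, Nearly Tikhonov Limit\\ for Gaussian-Smoothed Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Plug-and-play flow matching (PnP-Flow) restores images with a velocity field trained by minibatch optimal transport. We determine what it computes as its time schedule is refined, for linear least-squares problems and any prior on $\R^n$ that is a compactly supported law convolved with an isotropic Gaussian. For every batch size $b\ge2$, the limit is the unique solution of an explicit \emph{convex} problem, however multimodal the prior is. We prove a global convergence rate that allows extrapolation and is linear in a small uniform error of the learned field, with no Lipschitz assumption on that field. Its constants are polynomial when $b\le n$. We then show that the limit retains little of the prior. If the prior is $K$-sub-Gaussian, the limit lies within $10K\sqrt{\log(bn)}$ of a Tikhonov or pseudoinverse reconstruction centered at the prior mean. In an inpainting example with $\log b\ll n$, two iterations with the exact field recover almost all hidden pixels, while a fine schedule with the same field recovers almost none.
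\end{abstract}

\maketitle

\section{Introduction}

In linear image restoration, an image $x\in\R^n$ must be estimated from a noisy observation $\omega$ of $Ax$. Variational methods minimize the sum of a regularizer and the data term
\[
f(x)=\tfrac12\|Ax-\omega\|^2 .
\]
Plug-and-play (PnP) methods \cite{venkat} use a denoiser instead of a regularizer. PnP-Flow \cite{martin} obtains its denoisers from a flow matching model \cite{lipman}. Each iteration takes a gradient step on $f$, mixes in fresh noise, and denoises, while the flow time $l_k$ increases from $0$ to $1$.

Martin et al.\ \cite{martin} showed that bounded iterates converge when $\sum_k(1-l_k)<\infty$ and the step size is $1-l_k$, but did not identify the limit. Jia et al.\ \cite{jia} proposed a continuous surrogate with drift
\begin{equation}\label{eq:jia}
-x+u_t(x)-\beta\nabla f(x),
\end{equation}
where $u_t$ is the velocity field. They used it to motivate a geometric schedule and an extrapolation step. They also bounded the effect of the training error, with a factor that is exponential in the horizon and in the Lipschitz constant of the field. Neither paper says which image is returned, or how it compares with the true one.

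The answer depends on a detail of training. The models in both papers pair noise with images by \emph{minibatch optimal transport} (OT) \cite{pooladian,tong}. With independent pairing, $u_1(x)=x$, and the prior drops out of \eqref{eq:jia} at $t=1$. We show that with batches of size $b\ge2$ it leaves behind the gradient of a convex function, and that this function determines the output.

\subsection{Our Contributions}
Throughout, the prior is a compactly supported law convolved with $\N(0,s^2I)$ for some $s>0$. We assume neither log-concavity nor any restricted isometry property of $A$.

\begin{itemize}
\item \textbf{A Convex Regularizer:} We prove that $u_1(x)=x-\nabla\psi_b(x)$, where $\psi_b$ is the expected value of a random assignment problem and is strictly convex. For $b=2$ it is a multiple of the mean distance to the data; see Section~\ref{sec:limit}.

\item \textbf{Global Convergence:} As the schedule is refined, PnP-Flow converges to the unique solution of a convex problem regularized by $\psi_b$. This holds for every extrapolation parameter in $[0,1)$ and covers the uniform and geometric schedules. A sufficiently small uniform error $\varepsilon$ in the field adds only a multiple of $\varepsilon$ to the error. All constants are polynomial in the problem parameters when $b\le n$; see Theorem~\ref{thm:main}.

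\item \textbf{A Nearly Tikhonov Limit:} For a $K$-sub-Gaussian prior, the limit is within $10K\sqrt{\log(bn)}$ of a Tikhonov or pseudoinverse reconstruction centered at the prior mean; see Theorem~\ref{thm:tikhonov}. In comparison, a typical image may lie at distance of order $K\sqrt n$ from the mean.

\item \textbf{More Iterations Can Hurt:} On an explicit inpainting problem with small $s$ and $\log b\ll n$, the exact model succeeds with two iterations and fails with many; see Proposition~\ref{prop:example}.
\end{itemize}

\subsection{Additional Related Works}
Hurault \cite{hurault} proves asymptotic stationarity for a variant of PnP-Flow with proximal denoisers, a positive terminal denoising level, and square-summable injected noise. Lagier et al.\ \cite{lagier} write PnP-Flow as alternating gradient steps on $f$ and on a smoothed log-prior, and propose a different scheme for maximum a posteriori (MAP) estimation. Pesme et al.\ \cite{pesme} obtain MAP guarantees for log-concave priors. Leong and Traonmilin \cite{leong} prove recovery for a deterministic annealed iteration under a restricted isometry condition. These works connect the denoiser to the prior through Tweedie's formula, which requires independent pairing.

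At the other extreme, exact OT gives a proximal map of a convex Brenier potential \cite{fukumizu}. The minibatch coupling is studied in \cite{fatras,boite} and approaches exact OT as $b\to\infty$. Here the batch size is fixed, and convexity appears already at $b=2$, where the coupling can be far from optimal. To our knowledge, the limit of PnP-Flow for this coupling has not been identified before.

We use several known tools. The gradient of an expected maximum is the expected maximizer, as in \cite{berthet}. Soft maxima combined with Gaussian integration by parts appear in Chatterjee's proof of the Sudakov--Fernique inequality \cite{chatterjee}. Our treatment of extrapolation uses the three-point inequality of \cite{beck} and the change of variables in \cite{ghadimi}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and the algorithm. Section~\ref{sec:limit} identifies the limiting drift, and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:tikhonov} compares the limit with Tikhonov regularization. Section~\ref{sec:example} treats the inpainting example.

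\section{Preliminaries}\label{sec:prelim}

\subsection{Flow Matching with Minibatch OT}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The prior $p$ is the law of $Q+sG$, where $s>0$, $\|Q\|\le R$ almost surely, and $G\sim\N(0,I_n)$ is independent of $Q$. The batch size satisfies $b\ge2$.
\end{assumption}

Draw images $X^1,\dots,X^b\sim p$ and noise vectors $Y^1,\dots,Y^b\sim\N(0,I)$, all independent. Let $\pi$ be the permutation that minimizes $\sum_i\|X^i-Y^{\pi(i)}\|^2$, or equivalently maximizes
\[
S_\pi=\sum_{i=1}^b\ip{X^i}{Y^{\pi(i)}} .
\]
The minibatch coupling is the law of $(X_1,X_0)=(X^1,Y^{\pi(1)})$. Its marginals are $p$ and $\N(0,I)$. With $X_t=tX_1+(1-t)X_0$, set
\[
D_t(y)=\E[X_1\mid X_t=y],\qquad M_t(y)=\E[X_0\mid X_t=y],\qquad u_t=D_t-M_t .
\]
We use the continuous versions, which are written out in the proof of Proposition~\ref{prop:field}. The field $u_t$ is the exact minimizer of the flow matching loss. Since $y=tD_t(y)+(1-t)M_t(y)$, we have $D_t(y)=y+(1-t)u_t(y)$.

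\subsection{PnP-Flow with Extrapolation}
Let $A\ne0$, and let $A^+$ be its pseudoinverse. Fix a schedule $0=l_0\le\dots\le l_{N-1}<l_N=1$ and put $\delta_k=1-l_k$. Given a measurable learned field $\tilde u$, a parameter $h\in[0,1)$, and $x_{-1}=x_0$, the iteration of \cite{jia} is
\begin{equation}\label{eq:alg}
\begin{cases}
w_k=x_k+h(x_k-x_{k-1}),\\
z_k=w_k-\gamma_k\nabla f(w_k),\\
y_k=\delta_k\xi_k+l_kz_k,\\
x_{k+1}=y_k+\delta_k\tilde u_{l_k}(y_k),
\end{cases}
\qquad 0\le k<N,
\end{equation}
where the $\xi_k\sim\N(0,I)$ are independent. The case $h=0$ is the iteration of \cite{martin}. We take
\begin{equation}\label{eq:step}
\gamma_k=\min\{\gamma\delta_k^\alpha,\|A\|^{-2}\},\qquad \gamma>0,\quad \alpha\in[0,1],
\end{equation}
which includes constant steps and power-law steps.

We say that the schedule has \emph{resolution} $\Delta>0$ if
\begin{equation}\label{eq:res}
\delta_k-\delta_{k+1}\le\Delta\,\bar\delta_k\quad(0\le k<N),\qquad\text{where }\bar\delta_k=\max\{\delta_k,\Delta\}.
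\end{equation}
The \emph{uniform} schedule $l_k=k/N$ has resolution $N^{-1/2}$. The schedule $l_k=1-\lambda^k$, $k<N$, of \cite{jia} has resolution $\max\{1-\lambda,\lambda^{(N-1)/2}\}$. By the \emph{geometric} schedule we mean the choice $\lambda=N^{-2/(N-1)}$, which has resolution $2\log N/(N-1)$.

\section{The Limiting Drift of PnP-Flow}\label{sec:limit}

\subsection{The Assignment Potential}
Define
\[
F(x^1,\dots,x^b)=\E\max_\pi\sum_{i=1}^b\ip{x^i}{Y^{\pi(i)}},\qquad
\psi_b(x)=\E F(x,X^2,\dots,X^b).
\]
A common translation of the $x^i$ changes neither $F$ nor the optimal permutation. Let $m_b$ be the expected maximum of $b$ independent standard normal variables, so that $1/2<m_b\le\sqrt{2\log b}$.

\begin{proposition}\label{prop:psi}
The function $\psi_b$ is smooth, and its Hessian is positive definite everywhere. Moreover, $\nabla\psi_b(x)=\E[X_0\mid X_1=x]$, $\|\nabla\psi_b\|\le m_b$, and
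\begin{equation}\label{eq:coercive}
\bigl|\psi_b(x)-m_b\|x\|\bigr|\le b^2\sqrt n\,(R+s\sqrt n).
\end{equation}
\end{proposition}

\begin{proof}
Set $X^1=x$. Then $\max_\pi S_\pi$ is a maximum of affine functions of $x$, so $\psi_b$ is convex. The images are almost surely distinct, so the maximizer is almost surely unique, and the gradient of the maximum is $Y^{\pi(1)}$. Dominated convergence gives the formula for $\nabla\psi_b$. For a unit vector $v$ we have $\ip{v}{Y^{\pi(1)}}\le\max_j\ip{v}{Y^j}$, which gives the gradient bound. The terms of $S_\pi$ with $i\ge2$ have total absolute value at most
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{i\ge2}\|X^i\|\,\max_j\|Y^j\|,
\end{equation}
and taking expectations gives \eqref{eq:coercive}.

Write $X^i=Q^i+sG^i$, and let $\bar G$ be the average of $G^2,\dots,G^b$. It is independent of $(X^i-s\bar G)_{i\ge2}$. By translation invariance,
\[
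\psi_b(x)=\E\,\psi^0(x-s\bar G),\qquad \psi^0(x)=\E F(x,X^2-s\bar G,\dots,X^b-s\bar G).
\]
As above, $\psi^0$ is convex, Lipschitz and coercive. In each direction, its distributional second derivative is therefore a nonzero nonnegative measure. The Gaussian convolution $\psi_b$ is thus smooth, with positive second derivative in every direction.
\end{proof}

\begin{remark}
For $b=2$ we have $F(x,x')=\frac12\E|\ip{x-x'}{Y^1-Y^2}|$. Hence $\psi_2(x)=m_2\,\E\|x-X\|$ with $X\sim p$. This is the functional that defines the geometric median and geometric quantiles \cite{chaudhuri}. For independent pairing, which is the case $b=1$, the potential vanishes.
\end{remark}

The next lemma shows that the gradient has the form of a weighted attraction to the other images for every $b$. We use Pisier's inequality \cite{pisier}: for a standard Gaussian vector $Y$ and a smooth Lipschitz function $q$,
\begin{equation}\label{eq:pisier}
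\E|q(Y)-\E q(Y)|\le\tfrac32\,\E\|\nabla q(Y)\|
\end{equation}
(we have rounded the constant up). For $\vartheta>0$ and fixed points $x^1,\dots,x^b$, let
\[
F_\vartheta=\vartheta\,\E\log\sum_\pi e^{S_\pi/\vartheta}.
\]
This function is convex in $x^1$, and $0\le F_\vartheta-F\le\vartheta\log b!$.

\begin{lemma}\label{lem:soft}
Fix $c\in\R^n$ and put $T=(\sum_i\|x^i-c\|^2)^{1/2}$. Let $P^\perp$ be the projection onto the orthogonal complement of $\operatorname{span}\{x^i-x^1:i\ge2\}$. There are $W\ge(2\vartheta+6T)^{-1}$ and $\bar y\in\operatorname{conv}\{x^2,\dots,x^b\}$ such that the derivatives in $x^1$ satisfy
\[
\nabla F_\vartheta=W(x^1-\bar y),\qquad \|\nabla F_\vartheta\|\le m_b,\qquad \nabla^2F_\vartheta\succeq WP^\perp .
\]
\end{lemma}

\begin{proof}
Give each permutation a weight proportional to $e^{S_\pi/\vartheta}$, and let $q_j$ be the total weight of $\{\pi(1)=j\}$. Then $\nabla F_\vartheta=\sum_j\E[q_jY^j]$, which has norm at most $m_b$. Differentiating in $Y=(Y^1,\dots,Y^b)$ gives
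\begin{equation}\label{eq:gradq}
\nabla_Yq_j=\vartheta^{-1}q_j(1-q_j)(V_j-V_j').
\end{equation}
Here $V_j$ and $V'_j$ are the weighted averages of $(x^{\pi^{-1}(1)},\dots,x^{\pi^{-1}(b)})$ over $\{\pi(1)=j\}$ and over its complement. The $j$th block of $V_j$ is $x^1$, and the $j$th block of $V'_j$ lies in $\operatorname{conv}\{x^2,\dots,x^b\}$. The identity $\E[q_jY^j]=\E\nabla_{Y^j}q_j$ therefore yields the gradient formula, with
\[
W=\vartheta^{-1}\sum_j\E[q_j(1-q_j)].
\]
Both $V_j$ and $V_j'$ are within $T$ of $(c,\dots,c)$. Since $\E q_j=1/b$, equations \eqref{eq:pisier} and \eqref{eq:gradq} give
\[
1-\frac1b-\vartheta W=\sum_j\operatorname{Var}q_j\le\sum_j\E|q_j-\E q_j|\le3TW .
\]
This proves the lower bound on $W$. Finally,
\[
v^\top\nabla^2F_\vartheta\,v=\frac1{2\vartheta}\sum_{j\ne j'}\E\bigl[q_jq_{j'}\ip{v}{Y^j-Y^{j'}}^2\bigr].
\]
The weights do not depend on the components $P^\perp Y^j$. Integrating these first bounds the right side below by $W\|P^\perp v\|^2$.
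\end{proof}

\begin{proposition}\label{prop:curv}
If $b\le n$, then
\[
\nabla^2\psi_b(x)\succeq\frac{s^2}{300\,b^3T_0^3}\,I,\qquad T_0=2\sqrt b\,(\|x\|+R+s\sqrt n).
\]
\end{proposition}

\begin{proof}
Fix a unit vector $v$, and apply Lemma~\ref{lem:soft} to $x,X^2,\dots,X^b$ with $c=x$. By Markov's inequality, $T\le T_0$ with probability at least $3/4$.

For $i\ge2$, the span of $v$ and the vectors $X^j-x$ with $j\ge2$, $j\ne i$, has dimension less than $n$. Because of the Gaussian part of $X^i$, the distance from $X^i-x$ to this span is below $s/(4b)$ with probability at most $1/(4b)$. Hence, with probability at least $1/2$, we have $T\le T_0$ and, for all coefficients $(a_i)$,
\[
\Bigl\|v-\sum_{i\ge2}a_i(X^i-x)\Bigr\|\ge\max\Bigl\{\frac{s\|a\|_\infty}{4b},\ 1-\sqrt b\,T_0\|a\|_\infty\Bigr\}\ge\frac{s}{5b^{3/2}T_0}.
\]
This bounds $\|P^\perp v\|$ from below. Thus $\E[v^\top\nabla^2F_\vartheta\,v]\ge s^2/\bigl(50b^3T_0^2(2\vartheta+6T_0)\bigr)$. Since $\E F_\vartheta\to\psi_b$ uniformly as $\vartheta\to0$, the inequality passes to the limit in the sense of distributions, and then holds pointwise by continuity.
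\end{proof}

\subsection{Estimates for the Velocity Field}
Let $\Gamma_0=n+b+R+s+s^{-1}$. In this subsection, $O(\cdot)$ hides a factor of at most $\Gamma_0^C$ with $C$ universal. A quantity is \emph{small} if it is at most $\Gamma_0^{-C}$ for a sufficiently large universal $C$. Let $\Phi$ be the standard normal distribution function, let $\zeta\sim\N(0,I)$, and define
\[
\kappa(x,\xi)=b\,\Prob\bigl(\pi(1)=1\mid X^1=x,\ Y^1=\xi\bigr)\in[0,b].
\]
By exchangeability, $\kappa$ is the density of $(X_1,X_0)$ with respect to $p\otimes\N(0,I)$, and
\begin{equation}\label{eq:kappa}
\E\kappa(x,\zeta)=1,\qquad \E_{X\sim p}\,\kappa(X,\xi)=1,\qquad \E[\zeta\,\kappa(x,\zeta)]=\nabla\psi_b(x).
\end{equation}

\begin{lemma}\label{lem:kernel}
The functions $\kappa$ and $\nabla\psi_b$ are $O(1)$-Lipschitz. For $x\neq0$ and $v=x/\|x\|$,
\[
\kappa(x,\xi)=b\,\Phi(\ip v\xi)^{b-1}+O\Bigl(\sqrt{(1+\|\xi\|)/\|x\|}\Bigr).
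\]
\end{lemma}

\begin{proof}
The optimal permutation is unchanged by a common translation of the images, or of the noise vectors. Moving $(x,\xi)$ is therefore equivalent to translating the other $2(b-1)$ vectors. Pinsker's inequality, applied to their Gaussian parts, gives
\[
|\kappa(x,\xi)-\kappa(x',\xi')|\le b^{3/2}\bigl(\|x-x'\|/s+\|\xi-\xi'\|\bigr).
\]
The bound for $\nabla\psi_b$ follows from \eqref{eq:kappa}.

Now take $\Lambda$ from \eqref{eq:Lambda} with $Y^1=\xi$, so that $\E\Lambda=O(1+\|\xi\|)$. Suppose that $2\Lambda<r\|x\|$ and that $|\ip{v}{\xi-Y^j}|\ge r$ for all $j\ge2$. Then $\pi(1)=1$ exactly when $\ip v\xi>\max_{j\ge2}\ip v{Y^j}$. These two conditions fail with probability at most $2\E\Lambda/(r\|x\|)+br$. Choose $r^2=(1+\|\xi\|)/\|x\|$.
\end{proof}

\begin{proposition}\label{prop:field}
For $t\in[0,1]$, put $\delta=1-t$, $\sigma^2=t^2s^2+\delta^2$, and $\theta=ts^2/\sigma^2$. The following hold for all $y\in\R^n$.
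\begin{enumerate}
\item[(i)] $D_t(y)=\theta y+O(\delta)$.
\item[(ii)] $M_t(y)=\nabla\psi_b(y)+O(\delta(1+\|y\|))$. In particular, $u_1(y)=y-\nabla\psi_b(y)$.
\item[(iii)] If $\delta$ and $1/\|y\|$ are small, then $\bigl\|M_t(y)-m\,y/\|y\|\bigr\|\le1/8$ for some number $m\ge1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $\sigma$ and $1/\sigma$ are $O(1)$. First let $X_1=Q+sG$ and $X_0$ be independent. Then $\zeta=(tsX_0-\delta G)/\sigma$ is standard Gaussian and independent of $(Q,X_t)$. Given $X_t=y$,
\begin{equation}\label{eq:post}
\begin{aligned}
X_1&=\theta y+X_1', & X_1'&=\frac{\delta^2}{\sigma^2}Q-\frac{s\delta}{\sigma}\zeta,\\
X_0&=\nu v+X_0', & X_0'&=-\frac{t\delta}{\sigma^2}Q+\frac{ts}{\sigma}\zeta,
\end{aligned}
\end{equation}
where $y=\|y\|v$ with $\|v\|=1$, and $\nu=\delta\|y\|/\sigma^2$. Write $\E_y$ for this conditional expectation. The conditional law under the minibatch coupling is obtained by reweighting with $\kappa(X_1,X_0)/Z$, where $Z=\E_y\kappa(X_1,X_0)$.

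We claim that $Z\ge e^{-O(1)}$. Suppose that $\|\zeta\|\le1$, that the other images lie in the unit ball around $X_1'-2v$, and that the other noise vectors lie in the unit ball around $X_0'-2v$. Both centers have norm $O(1)$, so this event has probability at least $e^{-O(1)}$. On it, the vectors $X_1-X^i$ and $X_0-Y^j$, $i,j\ge2$, all make an angle of at most $30^\circ$ with $v$. Hence $\ip{X_1-X^i}{X_0-Y^j}>0$. Any assignment that pairs $X_1$ with $Y^j$ and $X^i$ with $X_0$ is then improved by a swap, so $\pi(1)=1$. This proves the claim.

By Jensen's inequality, a law whose density with respect to $\N(0,I)$ is at most $b/Z$ has mean of norm at most $\sqrt{2\log(b/Z)}=O(1)$. Applying this to $\zeta$ in \eqref{eq:post} proves (i), and also gives $M_t(y)=\nu v+O(1)$. The latter proves (ii) whenever $\delta(1+\|y\|)$ is not small.

Next, $X_1'$ and $X_0'-\zeta$ are $O(\delta(1+\|\zeta\|))$. Since $\kappa$ is bounded and Lipschitz,
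\begin{equation}\label{eq:ratio}
M_t(y)=\nu v+\frac{\E[\zeta\,\kappa(\theta y,\nu v+\zeta)]+O(\delta)}{\E\,\kappa(\theta y,\nu v+\zeta)+O(\delta)}.
\end{equation}
We have $\theta=1+O(\delta)$, so $\kappa(\theta y,\nu v+\zeta)=\kappa(y,\zeta)+O(\delta\|y\|)$. Together with \eqref{eq:kappa}, this proves the remaining case of (ii).

For (iii), use Lemma~\ref{lem:kernel} to replace the kernel in \eqref{eq:ratio} by $b\,\Phi(\nu+\ip v\zeta)^{b-1}$. The numerator and denominator change by $O(\sqrt{\delta+1/\|y\|})$. The new denominator has main term at least $1$, because $\nu\ge0$. Thus $M_t(y)$ is within $1/8$ of $mv$, where $m$ is the mean of the density on $\R$ proportional to $e^{\nu r}\Phi'(r)\Phi(r)^{b-1}$. This mean increases with $\nu$ and equals $m_b>1/2$ at $\nu=0$.
\end{proof}

\begin{remark}
By (ii), the drift \eqref{eq:jia} at $t=1$ equals $-\nabla(\psi_b+\beta f)$, the drift of a convex gradient flow. Since $\nabla\psi_b$ is bounded, the Lipschitz constant of $u_1$ is at least $1$. The stability of this flow therefore cannot be detected by a contraction condition on $u_1$.
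\end{remark}

\section{Error and Convergence Analysis}\label{sec:conv}

\subsection{The Limit and the Error Bound}
The step size rule \eqref{eq:step} determines whether the data enter as a penalty or as a constraint. Define
\begin{equation}\label{eq:xstar}
x^*=\begin{cases}
\arg\min_x\ \psi_b(x)+\gamma f(x), & \alpha=1,\\
\arg\min\{\psi_b(x):x\in\arg\min f\}, & \alpha<1 .
\end{cases}
\end{equation}
This point exists and is unique by Proposition~\ref{prop:psi}. To treat both cases together, we use the following notation.
\begin{itemize}
\item If $\alpha=1$, let $\Pi=I$, $\beta=\gamma$, and $a=1/2$.
\item If $\alpha<1$, let $\Pi$ be the orthogonal projection onto $\ker A$, $\beta=0$, and $a=\min\{1/2,1-\alpha\}$.
\end{itemize}
With $\Psi=\psi_b+\beta f$, we have $\Pi\nabla\Psi(x^*)=0$. Let $\mu>0$ be the minimum of $1/16$ and the smallest eigenvalue of $\nabla^2\psi_b$ on the closed unit ball around $x^*$. Put
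\[
\Gamma=\Gamma_0+\gamma+\gamma^{-1}+(1-h)^{-1}+\|A\|+\|A^+\|+\|\omega\|+\|x_0\|+\mu^{-1}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let Assumption~\ref{ass} hold, let the schedule have resolution $\Delta$, and let $\sup_{t,y}\|\tilde u_t(y)-u_t(y)\|\le\varepsilon$. If $N\ge3$ and $\varepsilon+\Delta^a\log^2N\le\Gamma^{-C}$, then with probability at least $1-1/N$ the output of \eqref{eq:alg}--\eqref{eq:step} satisfies
\[
\|x_N-x^*\|\le\Gamma^C\bigl(\varepsilon+\Delta^a\sqrt{\log N}\bigr).
\]
If $b\le n$, the term $\mu^{-1}$ can be omitted from $\Gamma$.
\end{theorem}

For the exact field and $\alpha\in[0,1/2]\cup\{1\}$, the bound is of order $N^{-1/4}$ for the uniform schedule and $N^{-1/2}$ for the geometric schedule, up to logarithmic factors. The point $x^*$ depends on neither the schedule, the initialization, nor $h$.

\subsection{Proof of the Convergence Rate}
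We first record how the resolution enters.

\begin{lemma}\label{lem:rec}
Let $L\ge1$, $c\in[0,1]$, and $\delta_k/L\le g_k\le1$. Suppose that $r_k\ge0$ and $r_{k+1}\le(1-g_k)r_k+g_k\bar\delta_k^{\,c}$ for $j\le k<N$. Then
\[
r_k\le r_j\prod_{i=j}^{k-1}(1-g_i)+4L\,\bar\delta_k^{\,c}\qquad(j\le k\le N).
\]
If $j=0$, then $r_k\le2L(r_0+2)\,\bar\delta_k^{\,c}$.
\end{lemma}

\begin{proof}
Let $d_k=\max\{\delta_k,2L\Delta\}^c$, so that $\bar\delta_k^{\,c}\le d_k\le2L\bar\delta_k^{\,c}$. If $\delta_k\le2L\Delta$, then $d_{k+1}=d_k$. Otherwise \eqref{eq:res} gives $\delta_{k+1}\ge(1-\Delta)\delta_k$, and $\Delta\le g_k/2$. In both cases $d_{k+1}\ge(1-g_k/2)d_k$. Hence $2(1-g_k)d_k+g_kd_k\le2d_{k+1}$, and the first claim follows by induction. For the second, use $\prod_{i<k}(1-g_i)\le d_k/d_0\le d_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From here on, $O(\cdot)$ and ``small'' refer to powers of $\Gamma$. Let $x^\circ=A^+\omega$, which minimizes $f$. Then $\psi_b(x^*)\le\psi_b(x^\circ)$, so \eqref{eq:coercive} bounds $\|x^*\|$ by a polynomial in the parameters other than $\mu^{-1}$. If $b\le n$, Proposition~\ref{prop:curv} then gives such a bound for $\mu^{-1}$. This justifies the last sentence of the theorem.

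\smallskip
\emph{Step 1: The noise.} Put $\Xi=\sqrt{\log N}$, and let $k_0$ be the first index with $\delta_k\le\Delta^{1/4}$. For $k\ge k_0$ define
\[
\tau_k=\frac{\delta_k}{(1-h)l_k}\le1,\qquad \chi_{k_0}=0,\qquad \chi_{k+1}=(1-\tau_k)\chi_k+\tau_k\Pi\xi_k .
\]
The vectors $\chi_k$ are centered Gaussian, and $\E\|\chi_{k+1}\|^2\le(1-\tau_k)\E\|\chi_k\|^2+n\tau_k^2$. Lemma~\ref{lem:rec} gives $\E\|\chi_k\|^2=O(\bar\delta_k)$. By Gaussian tails and a union bound, with probability at least $1-1/N$,
\begin{equation}\label{eq:event}
\xi_k=O(\Xi)\quad\text{and}\quad\chi_k=O(\Xi\,\bar\delta_k^{1/2})\qquad\text{for all }k.
\end{equation}
The rest of the proof is deterministic on this event.

\smallskip
\emph{Step 2: Bounds over the whole run.} Let $\theta_k,\sigma_k$ be the values of $\theta,\sigma$ at $t=l_k$, and note that $1-l_k\theta_k=\delta_k^2/\sigma_k^2$. Proposition~\ref{prop:field}(i) gives
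\begin{equation}\label{eq:lin}
x_{k+1}=l_k\theta_kz_k+O(\Xi\delta_k).
\end{equation}
Let $c_k$ be the coordinate of $x_k-x^\circ$ along a unit eigenvector of $A^\top A$ with eigenvalue $H$. Since $\nabla f(w)=A^\top A(w-x^\circ)$,
\[
c_{k+1}=(1-g_k)\bigl(c_k+h(c_k-c_{k-1})\bigr)+O(\Xi\delta_k),\qquad g_k=1-l_k\theta_k(1-\gamma_kH).
\]
The numbers $g_k\in[0,1]$ are nonincreasing, and $g_k\ge\max\{\delta_k^2/\sigma_k^2,\gamma_kH\}$. Put $g_N=0$ and
\[
r_k^2=(c_k-hc_{k-1})^2+(c_k-c_{k-1})^2+2g_kc_k^2 .
\]
Then $|c_k|+|c_{k-1}|=O(r_k)$ and $r_k^2\le3\bigl(c_k^2+(c_k-c_{k-1})^2\bigr)$. For real $w,y$, $g\in[0,1]$, and $w^+=(1-g)w$, expanding shows that
\[
gy^2+(w-y)^2-g(w^+)^2-(w^+-y)^2=g(y-w)^2+g^2(1-g)w^2\ge0 .
\]
Take $g=g_k$ and $w=c_k+h(c_k-c_{k-1})$, and add the cases $y=c_k$ and $y=hc_k$. The result is that, without the error term, one step lowers $r_k^2$ by at least $(1-h^2)\bigl(g_kc_k^2+(c_k-c_{k-1})^2\bigr)$. Therefore
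\begin{equation}\label{eq:rk}
r_{k+1}\le\Bigl(1-\frac{(1-h)g_k}{6}\Bigr)r_k+O(\Xi\delta_k).
\end{equation}
Since $g_k\ge\delta_k^2/\sigma_k^2$, this implies $r_{k+1}\le\max\{r_k,O(\Xi/\delta_k)\}$. Hence
\begin{equation}\label{eq:apriori}
\|x_k\|+\|w_k\|+\|z_k\|=O(\Xi/\delta_k)\qquad(k<N).
\end{equation}
If $H>0$, then $\delta_k^\alpha=O(g_k)$, and Lemma~\ref{lem:rec} applies to \eqref{eq:rk} with $c=1-\alpha$. As $A^+A$ is the projection onto $(\ker A)^\perp$, we obtain
\begin{equation}\label{eq:range}
A^+A(x_k-x^\circ),\quad A^+A(w_k-x^\circ),\quad A^+A(z_k-x^\circ)\ =\ O(\Xi\,\bar\delta_k^{1-\alpha}).
\end{equation}
If $\alpha<1$, then $\Pi\nabla f=0$. If $\alpha=1$, then $\gamma_k\nabla f(w_k)=O(\Xi\delta_k)$ by \eqref{eq:range}. In both cases, \eqref{eq:lin} and \eqref{eq:apriori} give the first estimate in
\begin{equation}\label{eq:vel}
\Pi(x_{k+1}-w_k)=O(\Xi\delta_k),\qquad \Pi(x_k-x_{k-1})=O(\Xi\,\bar\delta_k).
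\end{equation}
The second follows from the first by Lemma~\ref{lem:rec} with $g_k=1-h$ and $c=1$.

\smallskip
\emph{Step 3: Reduction to a perturbed descent.} For $k\ge k_0$, the identity $y=tD_t(y)+(1-t)M_t(y)$ gives
\[
\Pi(x_{k+1}-w_k)=(1-h)\tau_k(\Pi\xi_k-B_k),
\]
where
\[
B_k=\Pi\bigl[M_{l_k}(y_k)+\beta l_k\nabla f(w_k)-l_k(\tilde u_{l_k}-u_{l_k})(y_k)\bigr].
\]
Here we used that $\gamma_k=\gamma\delta_k$ when $\alpha=1$ and $\delta_k$ is small. By \eqref{eq:event} and \eqref{eq:vel}, $B_k=O(\Xi)$. Define
\[
e_k=\Pi\Bigl(x_k-x^*+\frac{h}{1-h}(x_k-x_{k-1})\Bigr)-\chi_k,\qquad \eta_k=\varepsilon+\Xi\,\bar\delta_k^{\,a}.
\]
Then $\Pi e_k=e_k$ and
\begin{equation}\label{eq:e}
e_{k+1}=e_k-\tau_k(B_k-\chi_k).
\end{equation}
The number $\eta_k\le\varepsilon+(\Delta^a\log^2N)^{1/4}$ is small. By \eqref{eq:event}, \eqref{eq:range}, and \eqref{eq:vel},
\begin{equation}\label{eq:close}
x_k,\quad w_k,\quad y_k/l_k\ =\ x^*+e_k+O(\eta_k),
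\end{equation}
and the estimate for $x_k$ also holds at $k=N$. We claim that
\begin{equation}\label{eq:drift}
\ip{e_k}{B_k-\chi_k}\ge\mu\min\{\|e_k\|,\|e_k\|^2\}-O(\eta_k)\|e_k\|.
\end{equation}

Fix a large universal $C_1$, and first suppose that $\|e_k\|\ge\Gamma^{C_1}$. By \eqref{eq:close}, $1/\|y_k\|$ is small and $\ip{e_k}{y_k}\ge\frac12\|e_k\|\|y_k\|$. Proposition~\ref{prop:field}(iii) then gives $\ip{e_k}{M_{l_k}(y_k)}\ge\|e_k\|/8$. Since $f$ is convex and nonnegative,
\[
\beta l_k\ip{e_k}{\nabla f(x^*+e_k)}\ge-\beta f(x^*)\ge-\|e_k\|/16 .
\]
The remaining terms are $O(\eta_k)\|e_k\|$, so \eqref{eq:drift} holds.

Now suppose that $\|e_k\|\le\Gamma^{C_1}$. Proposition~\ref{prop:field}(ii), Lemma~\ref{lem:kernel}, and \eqref{eq:close} give
\[
B_k-\chi_k=\Pi\nabla\Psi(x^*+e_k)+O(\eta_k).
\]
The function $\Psi$ is convex, and it is $\mu$-strongly convex on the unit ball around $x^*$. Since $\Pi\nabla\Psi(x^*)=0$, we again obtain \eqref{eq:drift}.

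\smallskip
\emph{Step 4: Convergence.} Since $a\le1/2$, we have $\tau_k\|B_k-\chi_k\|^2=O(\eta_k^2)$. Squaring \eqref{eq:e} gives
\[
\|e_{k+1}\|^2\le\|e_k\|^2-2\mu\tau_k\min\{\|e_k\|,\|e_k\|^2\}+\tau_k\,O\bigl(\eta_k\|e_k\|+\eta_k^2\bigr).
\]
Because $\eta_k$ is small, it follows that
\begin{align}
\|e_{k+1}\|&\le\|e_k\|-\mu\tau_k/2 &&\text{if }\|e_k\|\ge1,\label{eq:far}\\
\|e_{k+1}\|^2&\le(1-\mu\tau_k)\|e_k\|^2+\mu\tau_k\,O(\eta_k^2)\le1 &&\text{if }\|e_k\|\le1.\label{eq:near}
\end{align}
Let $k_1$ be the first index with $\delta_k\le\Delta^{1/4}/2$. By \eqref{eq:res}, each decrement $\delta_k-\delta_{k+1}$ is at most $\Delta$, and it is at most $\Delta\tau_k$ when $\delta_k\ge\Delta$. Hence
\[
\sum_{k_0\le k<k_1}\tau_k\ge\tfrac14\Delta^{-3/4},\qquad \sum_{k_1\le k<N}\tau_k\ge\tfrac14\Delta^{-3/4}.
\]
By \eqref{eq:apriori} and \eqref{eq:close}, $\|e_{k_0}\|=O(\Xi\Delta^{-1/4})$. This is less than $\mu\Delta^{-3/4}/8$, because $\Xi\Delta^{1/2}$ is small. Thus \eqref{eq:far} and \eqref{eq:near} give $\|e_k\|\le1$ for all $k\ge k_1$. Apply Lemma~\ref{lem:rec} to the linear recursion \eqref{eq:near}, with $c=0$ for the term $\varepsilon^2$ and $c=2a$ for the term $\Xi^2\bar\delta_k^{2a}$. Since $\bar\delta_N=\Delta$,
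\[
\|e_N\|^2\le\exp\bigl(-\tfrac14\mu\Delta^{-3/4}\bigr)+O(\varepsilon^2+\Xi^2\Delta^{2a})=O(\eta_N^2).
\]
Together with \eqref{eq:close}, this proves the theorem.
\end{proof}

\begin{remark}
Extrapolation multiplies the effective step $\tau_k$ by $1/(1-h)$, in agreement with the rescaling derived formally in \cite{jia}. It does not move the limit.
\end{remark}

\section{Comparison of the Limit with Tikhonov Regularization}\label{sec:tikhonov}

We now ask how much of the prior is reflected in $x^*$. Let $X\sim p$ and $\bar x=\E X$. The Tikhonov and pseudoinverse reconstructions centered at $\bar x$ are
\[
x^{\mathrm{Tik}}_\tau=\arg\min_x\ f(x)+\frac\tau2\|x-\bar x\|^2,\qquad x^\dagger=\bar x+A^+(\omega-A\bar x).
\]

\begin{theorem}\label{thm:tikhonov}
Let Assumption~\ref{ass} hold. Suppose that $K>0$ and $r\ge1$ satisfy
\[
\E e^{\ip{v}{X-\bar x}}\le e^{K^2\|v\|^2/2}\quad\text{for all }v\in\operatorname{range}\Pi,\qquad \E\|X-\bar x\|^2\le rK^2 .
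\]
Put $\rho=10K\sqrt{\log(br)}$. The following hold for every observation $\omega$.
\begin{enumerate}
\item[(i)] If $\alpha<1$, then $\|x^*-x^\dagger\|\le\rho$.
\item[(ii)] If $\alpha=1$, then $\|x^*-x^{\mathrm{Tik}}_\tau\|\le\rho$ for some $\tau>0$, which may depend on $\omega$.
\end{enumerate}
If the sub-Gaussian bound holds for all $v\in\R^n$, one may take $r=n$.
\end{theorem}

\begin{proof}
The last sentence holds because each coordinate then has variance at most $K^2$. By translation invariance, assume that $\bar x=0$. We show that for every unit vector $v\in\operatorname{range}\Pi$,
\begin{equation}\label{eq:cone}
\ip vx\ge\rho\quad\Longrightarrow\quad\ip{v}{\nabla\psi_b(x)}>0 .
\end{equation}
Fix such $v$ and $x$. Put $S=(\sum_{i\ge2}\|X^i\|^2)^{1/2}$ and $S_0=K\sqrt{br}$, so that $\E S^2\le S_0^2$. Let $\mathcal G$ be the event that $\ip{v}{X^i}\le\rho/2$ for all $i\ge2$. Then
\[
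\Prob(\mathcal G^c)\le be^{-\rho^2/(8K^2)}\le(br)^{-23/2}.
\]
Apply Lemma~\ref{lem:soft} to $x,X^2,\dots,X^b$ with $c=0$, so that $T\le\|x\|+S$ and $\|\bar y\|\le S$. On $\mathcal G$ we have $\ip{v}{x-\bar y}\ge\rho/2$, and hence
\[
\ip{v}{\nabla F_\vartheta}\ge\frac{\rho}{4\vartheta+12(\|x\|+S)} .
\]
On the whole probability space,
\[
\ip{v}{\nabla F_\vartheta}\ge-\frac{3m_bS}{\|x\|+S}\ge-\frac{3m_b(S+S_0)}{\|x\|+S_0}.
\]
Indeed, if $\|x\|\le2S$, the first inequality follows from $\|\nabla F_\vartheta\|\le m_b$. Otherwise $\|x-\bar y\|\ge(\|x\|+S)/3$, so $W\le3m_b/(\|x\|+S)$, while $\ip{v}{x-\bar y}\ge-S$.

Take expectations and let $\vartheta\to0$. The gradients of the convex functions $\E F_\vartheta$ converge to $\nabla\psi_b$. Using the Cauchy--Schwarz inequality on $\mathcal G$ and on $\mathcal G^c$, we get
\[
(\|x\|+S_0)\ip{v}{\nabla\psi_b(x)}\ge\frac\rho{12}\Prob(\mathcal G)^2-6m_bS_0\,\Prob(\mathcal G^c)^{1/2}.
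\]
Since $br\ge2$, the first term is at least $0.08\rho$. The subtracted term is at most $0.6\sqrt2\,(br)^{-21/4}\rho\le0.03\rho$. This proves \eqref{eq:cone}.

(i) The vector $x^*-x^\dagger$ lies in $\ker A$, and $x^\dagger$ is orthogonal to $\ker A$. If $x^*\ne x^\dagger$, let $v$ be the unit vector along $x^*-x^\dagger$. Then $\ip{v}{x^*}=\|x^*-x^\dagger\|$, and $\ip{v}{\nabla\psi_b(x^*)}=0$ by optimality. Now apply \eqref{eq:cone}.

(ii) Here \eqref{eq:cone} holds in every direction. It implies that for each $x$,
\begin{equation}\label{eq:radial}
\nabla\psi_b(x)=\tau'(x-c)\qquad\text{for some }\tau'>0\text{ and }\|c\|\le\rho .
\end{equation}
If $\|x\|\le\rho$, take $c=x-\nabla\psi_b(x)/\tau'$ with $\tau'$ large; when $\|x\|=\rho$, this uses $\ip{x}{\nabla\psi_b(x)}>0$. If $\|x\|>\rho$, the cone generated by the closed ball of radius $\rho$ around $x$ is closed and convex, with dual cone $\{v:\ip vx\ge\rho\|v\|\}$. By \eqref{eq:cone} and the bipolar theorem, $\nabla\psi_b(x)$ is a nonzero element of this cone, which is \eqref{eq:radial}.

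At $x=x^*$, with $\tau=\tau'/\gamma$, the optimality condition reads $\tau(x^*-c)+A^\top(Ax^*-\omega)=0$. Hence $x^*-x^{\mathrm{Tik}}_\tau=\tau(\tau I+A^\top A)^{-1}c$, which has norm at most $\rho$.
\end{proof}

\begin{remark}
In case (i), the constant $K$ concerns only unobserved directions. For any true image $X$, the triangle inequality gives $\|x^*-X\|\ge\|\Pi(X-\bar x)\|-\rho$. If the unobserved part has size $\|\Pi(X-\bar x)\|\ge K\sqrt d$, then halving the error of the pseudoinverse on that part requires $br\ge e^{d/400}$.
\end{remark}

\section{An Inpainting Example}\label{sec:example}

The loss of information in Theorem~\ref{thm:tikhonov} comes from running the iteration for a long time. The same field can restore the image when it is called only twice.

Let $n=2d$, let $V$ be uniform on $\{-1,1\}^d$, and let $X=(V,V)+sG$. The two halves of the image are nearly equal. Let $A$ keep the first half, and let $\omega=AX$. We write $x^{\mathrm{hid}}$ for the second half of a vector $x$. We run \eqref{eq:alg} with the exact field, $h=0$, and $\gamma_k=1$.

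\begin{proposition}\label{prop:example}
Fix $d\ge1$ and $b\ge2$. For all sufficiently small $s>0$, each of the following holds with probability at least $0.99$ over $X$ and the algorithm.
\begin{enumerate}
\item[(i)] With $N=2$ and $l_1=1-\sqrt s$,
\[
\|x_N^{\mathrm{hid}}-X^{\mathrm{hid}}\|\le10\sqrt{\log b}.
\]
\item[(ii)] With the uniform or geometric schedule and any $N$ that is large enough in terms of $d,b,s,x_0$,
\[
\|x_N^{\mathrm{hid}}-X^{\mathrm{hid}}\|\ge\sqrt d-18\sqrt{\log(bn)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $s\le1$, the prior is centered and sub-Gaussian with $K^2=3$.

(ii) The hidden half of $x^\dagger$ is zero. By Theorem~\ref{thm:tikhonov}, the hidden half of $x^*$ has norm at most $10\sqrt{3\log(bn)}$. For fixed $s$, Theorem~\ref{thm:main}, applied conditionally on $\omega$, shows that $x_N\to x^*$ in probability. Finally, $\|X^{\mathrm{hid}}\|\to\sqrt d$ as $s\to0$, and $10\sqrt3<18$.

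(i) We first bound the normalizer $Z$ from the proof of Proposition~\ref{prop:field} uniformly in $s$. In \eqref{eq:post}, both $(X_1-Q)/s$ and $X_0$ are a nonnegative multiple of $y-tQ$ plus a vector of norm at most $\|\zeta\|$. With probability $2^{-d(b-1)}$, all other images in the batch have the same atom $Q$, and the assignment then depends on the images only through their Gaussian parts. Repeat the unit ball argument for these parts, with $v$ along $y-tQ$. It gives $Z\ge c(n,b)>0$ for all $s,t,y$. The conditional law of $(Q,\zeta)$ under the minibatch coupling is therefore at most $b/c(n,b)$ times its conditional law under independent pairing.

The first iterate is $x_1=D_0(\xi_0)$. By \eqref{eq:kappa}, it is the mean of a law with density at most $b$ with respect to $p$. Jensen's inequality gives $\|x_1\|^2\le2K^2\log b=6\log b$. Call an index $i\le d$ good if $|x^{\mathrm{hid}}_{1,i}|\le1/2$. At most $24\log b$ indices are not good.

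As $s\to0$, we have $y:=y_1=(V,x_1^{\mathrm{hid}})+o(1)$ in probability. Put $t=l_1$. Under independent pairing, the conditional odds that $Q_i=-V_i$ are $\exp\bigl(-2tV_i(y_i+y_{d+i})/\sigma^2\bigr)$, where the subscripts denote coordinates. These odds tend to zero for every good $i$. By the domination above, the same is true under the minibatch coupling. Moreover, $\theta\to0$, $\delta^2/\sigma^2\to1$, and $s\delta/\sigma\to0$. So \eqref{eq:post} gives $x_2=\E[Q\mid X_t=y]+o(1)$.

Each good index thus contributes $o(1)$ to the squared error on the hidden half, and each other index contributes at most $4+o(1)$. The total is at most $96\log b+o(1)$.
\end{proof}

This behavior resembles semiconvergence in iterative regularization \cite{engl}. There the deterioration is caused by measurement noise, whereas here both the measurements and the field are exact.

\section{Conclusion}

For Gaussian-smoothed priors, minibatch OT training gives PnP-Flow a convex regularizer. The iteration with a fine schedule therefore has a unique limit, a global rate, and a linear response to small uniform errors in the field. The same structure keeps the limit close to a classical linear reconstruction, at a distance that grows only like $\sqrt{\log b}$ with the batch size. Any larger improvement over that reconstruction must come from a schedule that is too coarse for the limit to be reached. In this sense, the bound on $\sum_k(1-l_k)$ in \cite{martin,jia} also acts as a regularization parameter.

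Our results have three limitations. First, we have not optimized the exponent $C$, and Theorem~\ref{thm:main} says nothing about runs of a hundred iterations at image scale. Second, the error of the learned field is measured uniformly, which is stronger than control of the training loss. Third, we need $s>0$. Identifying the limit for priors supported exactly on a curved manifold remains open.

\end{document}
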